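# Border rank and the limits of Chebyshev approximation for systems of min-→ fuzzy relational equations with an unknown matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a system of min-→ fuzzy relational equations with a given matrix, Baaj obtained formulas for the Chebyshev distance to consistency. He showed that it is attained for the Goguen and Łukasiewicz implications, but not always for the Gödel implication. We determine how far these results extend when several systems share a matrix with $n$ columns that must itself be chosen.

The continuous t-norms fall into three cases. For nilpotent t-norms the distance is always attained. For strict t-norms it can be unattained, but only when it is zero. For all others it is unattained on a non-empty open set of data. Outside the nilpotent case, there are $N\times N$ data for which one column gives arbitrarily small error, while error zero requires $N$ columns.

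Computing the distance is NP-hard for every continuous t-norm and every fixed $n\ge2$. For the Gödel and Goguen implications and every fixed $n\ge3$, it is NP-hard even to distinguish distance $0$ from the trivial upper bound $1/2$.

## 1 Introduction

The consistency of a system of fuzzy relational equations can be tested on a single candidate solution. Sanchez [17] discovered this for max-min composition, and the test was later carried over to max-$T$ and min-→ compositions [15, 16]. When it fails, one looks for the nearest consistent second member (right-hand side). For the $L_\infty$ norm, this problem was treated for max-min systems in [8, 2], and for max-product and max-Łukasiewicz systems in [3].

Baaj [1] solved it for min-→ systems based on the Gödel, Goguen and Łukasiewicz implications. He gave a formula for the Chebyshev distance in each case and proved that the distance is a minimum for the last two implications. He also found a Gödel system for which it is only an infimum. Later work on max-min systems modifies the matrix [4] or uses the $L_1$ and $L_2$ norms [5].

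The formulas of [1] are exact, so we ask how much survives without the assumption that the matrix is given. The data are $p$ second members, which form the columns of a matrix $B$. We seek one matrix $\Gamma$ with $n$ columns that makes the largest of their Chebyshev distances as small as possible, and we denote the infimum by $\nabla_n(B)$. The *rank* of $B$ is the least $n$ for which all $p$ systems can be made consistent. Its *border rank* is the least $n$ with $\nabla_n(B)=0$.

Our examples show that the failure of attainment found in [1] becomes as large as it can be. For every continuous t-norm that is not nilpotent, including the product, some $N\times N$ matrix has border rank $1$ and the maximal rank $N$ (Corollary 1). For the Gödel implication, there is a non-empty open set of $N\times N$ matrices on which none of $\nabla_1,\dots,\nabla_{N-1}$ is attained (Theorem 4). The three implications of [1] now behave in three different ways, and every continuous t-norm follows one of them (Theorem 8).

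Our lower bounds exclude formulas that can be evaluated in polynomial time, unless P = NP. For every continuous t-norm and fixed $n\ge2$, approximating $\nabla_n$ within some additive constant is NP-hard (Theorem 2). For the Gödel and Goguen implications and fixed $n\ge3$, it is NP-hard to distinguish $\nabla_n=0$ from $\nabla_n=1/2$, although a constant matrix always has error at most $1/2$ (Theorem 3). For the implications of [1], the thresholds $2$ and $3$ cannot be lowered unless P = NP (Propositions 1 and 2). For nilpotent t-norms and fixed $n$, distance zero can be distinguished from any fixed positive distance in polynomial time (Theorem 7).

The closest earlier work on this rank is that of Belohlavek [6], who described exact min-→ decompositions with the fewest factors. In tropical algebra, Shitov [18] proved that exact factorization is NP-hard for a fixed inner dimension. We borrow the notion of border rank, and the question of non-attainment on open sets, from tensor approximation [9]. Our combinatorial tool is the theory of Ferrers relations [10], and Theorem 3 draws its hardness from Yannakakis [19]. Theorem 2 uses acyclic colourings of digraphs, whose hardness is due to Bokal et al. [7]. A related acyclicity argument was used for ordinary matrices by Gillis and Shitov [12].

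Section 2 collects the background, and Section 3 proves the results common to several t-norms. Sections 4, 5 and 6 treat the Gödel, Goguen and Łukasiewicz implications, each with its class of t-norms. Section 7 gives some perspectives.

## 2 Background

This section fixes the notation and states the known results that we use.

### 2.1 Notations

All matrices have entries in $[0,1]$, and $\|A\|$ is the largest absolute value of an entry of $A$. Open sets of matrices are open relative to the cube $[0,1]^{m\times p}$. For $\Gamma=[\gamma_{ji}]$ of size $(m,n)$ and $X=[x_{ik}]$ of size $(n,p)$, the min-→ product is

$$(\Gamma\Box X)_{jk}=\min_{1\le i\le n}(\gamma_{ji}\to x_{ik}).$$

The matrix $[\gamma_{ji}\to x_{ik}]_{j,k}$ is the $i$-th *factor* of the product. A *witness* of the cell $(j,k)$ is an index $i$ at which the minimum is reached.

### 2.2 Continuous t-norms and their residual implicators

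Throughout, $T$ is a continuous t-norm and $\to$ is its residual implicator, defined by

$$T(g,t)\le x\iff t\le(g\to x).$$

Thus $g\to x$ is non-increasing in $g$ and non-decreasing in $x$. It is at least $x$, it equals $x$ when $g=1$, and it equals $1$ exactly when $g\le x$.

If $g\le y$, continuity gives $g=T(y,z)$ for some $z$. Associativity and commutativity then yield

$$T(y,t)=y\ \text{ and }\ g\le y\quad\Longrightarrow\quad T(g,t)=g.\tag{1}$$

Let $e$ be *idempotent*, that is, $T(e,e)=e$. By (1) and monotonicity, $T(g,e)=\min(g,e)$. Hence

$$x<g\ \text{ and }\ x<e\quad\Longrightarrow\quad x\le(g\to x)<e.\tag{2}$$

Each continuous t-norm belongs to exactly one of the following classes [13].

- It is *non-Archimedean* if it has an idempotent in $(0,1)$. An example is $\min$, whose implicator is the Gödel implication: $g\to x=x$ for $g>x$.
- It is *strict* if an increasing bijection $\varphi$ of $[0,1]$ satisfies $\varphi(T(a,b))=\varphi(a)\varphi(b)$. Then $\varphi(g\to x)=\min(1,\varphi(x)/\varphi(g))$ for $g>0$. The case $\varphi=\mathrm{id}$ gives the Goguen implication.
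- It is *nilpotent* if such a bijection satisfies $\varphi(T(a,b))=\max(0,\varphi(a)+\varphi(b)-1)$. Then $\varphi(g\to x)=\min(1,1-\varphi(g)+\varphi(x))$. The case $\varphi=\mathrm{id}$ gives the Łukasiewicz implication.

### 2.3 Chebyshev distance of a system with a given matrix

The Chebyshev distance of the system $\Gamma\Box x=\beta$ is

$$\nabla(\Gamma,\beta)=\inf_x\|\beta-\Gamma\Box x\|.$$

Theorems 2, 3 and 5 of [1] give formulas for it for the three implications above. Example 5 of [1] is a Gödel system for which it is not attained.

### 2.4 Ferrers relations

A set $Z$ of cells of an $m\times p$ array is a *Ferrers relation* if

$$(j,k),(j',k')\in Z\quad\Longrightarrow\quad(j,k')\in Z\ \text{ or }\ (j',k)\in Z.$$

This says that the rows of $Z$ are nested. Equivalently,

$$Z=\{(j,k):\rho(j)>\kappa(k)\}\tag{3}$$

for some maps $\rho,\kappa$ with values in $\{0,\dots,m\}$. Indeed, let $\rho$ number the rows from $1$ to $m$ in increasing order, and let $\kappa(k)$ count the rows that omit $k$.

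**Notation 1.** For any set $Z$ of cells, $f(Z)$ is the least $n\ge1$ such that $Z$ is a union of $n$ Ferrers relations. Similarly, $r(Z)$ is the least $n\ge1$ such that $Z$ is a union of $n$ rectangles $J\times K$.

The *dimension* of a finite poset is the least number of linear extensions whose intersection is its order. We use three complexity results.

- For every fixed $n\ge3$, deciding whether a poset has dimension at most $n$ is NP-complete [19].
- Whether $f(Z)\le2$ can be decided in polynomial time [14].
- Deciding whether a hypergraph with edges of size $2$ or $3$ has a 2-colouring with no monochromatic edge is NP-complete [11, problem SP4].

The next lemma is classical (see [10]). We include its short proof.

**Lemma 1.** *If $(P,\preceq)$ is a finite poset and $Z=\{(j,k):j\not\preceq k\}$, then $f(Z)$ is the dimension of $P$.*

*Proof.* If the order is the intersection of linear orders $\le_i$, then $Z$ is the union of the Ferrers relations $\{(j,k):j>_ik\}$.

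Conversely, let $Z$ be the union of $n$ relations (3), with maps $\rho_i,\kappa_i$. The map $h_i(k)=\max_{j\preceq k}\rho_i(j)$ preserves the order, and $\rho_i\le h_i\le\kappa_i$. If $j\not\preceq k$, then $h_i(j)\ge\rho_i(j)>\kappa_i(k)\ge h_i(k)$ for some $i$. Sort $P$ by $h_i$, breaking ties by a fixed linear extension. The resulting $n$ linear extensions intersect in $\preceq$. ∎

## 3 General results on min-→ systems with an unknown matrix

We first define the distance $\nabla_n$. We then compute it for a family of two-valued matrices (Theorem 1) and prove the two hardness results (Theorems 2 and 3).

### 3.1 Chebyshev distance of order $n$

Let $B=[\beta_{jk}]$ have size $(m,p)$ and columns $\beta^1,\dots,\beta^p$. Let $\mathcal M_n$ be the set of products $\Gamma\Box X$ of this size in which $\Gamma$ has $n\ge1$ columns.

**Definition 1.** The *Chebyshev distance of order $n$* of $B$ is

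$$\nabla_n(B)=\inf_{\Gamma\in[0,1]^{m\times n}}\ \max_k\nabla(\Gamma,\beta^k)=\inf_{C\in\mathcal M_n}\|B-C\|.$$

It is *attained* if some $C\in\mathcal M_n$ has $\|B-C\|=\nabla_n(B)$. The *rank* of $B$ is the least $n$ with $B\in\mathcal M_n$. Its *border rank* is the least $n$ with $\nabla_n(B)=0$.

The two infima agree because the columns of $X$ can be chosen independently. Adding a zero column to $\Gamma$ shows that $\mathcal M_n\subseteq\mathcal M_{n+1}$. Taking $\Gamma$ to be the identity matrix shows that the rank is at most $m$. Constant matrices belong to $\mathcal M_1$, so $\nabla_n(B)\le1/2$.

Two lemmas connect factors with Ferrers relations.

**Lemma 2.** *For any $\theta$, the cells where a factor is below $\theta$ form a Ferrers relation. Hence $f(\{(j,k):c_{jk}<\theta\})\le n$ for every $C\in\mathcal M_n$.*

*Proof.* Suppose that $g_j\to x_k$ and $g_{j'}\to x_{k'}$ are below $\theta$, with $x_k\le x_{k'}$. Then $g_{j'}\to x_k$ is below $\theta$ too. ∎

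**Lemma 3.** *For every $q\ge1$, there are $g_0,\dots,g_q,z_0,\dots,z_q\in[0,1]$ such that*

$$\tfrac14<(g_a\to z_b)<\tfrac12\ \text{ if }a>b,\qquad(g_a\to z_b)>\tfrac12\ \text{ if }a\le b.$$

*Proof.* The map $g\mapsto T(g,\frac12)$ is continuous and non-decreasing, from $0$ to $\frac12$. Choose $g_0<\dots<g_q$ with $\frac14<T(g_0,\frac12)<\dots<T(g_q,\frac12)$. By continuity, some $t>\frac12$ satisfies $T(g_b,t)<T(g_{b+1},\frac12)$ for all $b<q$. Put $z_b=T(g_b,t)$.

If $a\le b$, then $T(g_a,t)\le z_b$, so $(g_a\to z_b)\ge t$. If $a>b$, then $T(g_a,\frac12)>z_b$, so $\frac12>(g_a\to z_b)\ge z_b>\frac14$. ∎

### 3.2 Rank and border rank of two-valued matrices

**Definition 2.** An idempotent $e\in[0,1)$ is a *jump level* if, for every $q\ge1$ and $\varepsilon\in(0,1)$, there are $y_0<\dots<y_q$ in $[0,1]$ with $|(y_a\to y_b)-e|\le\varepsilon$ whenever $a>b$.

**Lemma 4.** *Every idempotent in $(0,1)$ is a jump level. The number $0$ is a jump level of $\min$ and of every strict t-norm. Thus every non-nilpotent $T$ has a jump level.*

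*Proof.* For an idempotent $e\in(0,1)$, take the $y_a$ in $(e-\varepsilon,e)\cap[0,1]$ and apply (2). For $\min$ and $e=0$, take them in $[0,\varepsilon]$. For a strict t-norm, put $\varphi(y_a)=\varphi(\varepsilon)^{q-a}$. Then $\varphi(y_a\to y_b)=\varphi(\varepsilon)^{a-b}\le\varphi(\varepsilon)$ for $a>b$. ∎

**Notation 2.** For a jump level $e$ and a set $Z$ of cells, $B_Z$ is the matrix equal to $e$ on $Z$ and to $1$ elsewhere.

**Theorem 1.** *For every jump level $e$, the matrix $B_Z$ has rank $r(Z)$ and border rank $f(Z)$. More precisely,*

$$\nabla_n(B_Z)=\begin{cases}0&\text{if }n\ge f(Z),\\[2pt](1-e)/2&\text{if }n<f(Z).\end{cases}$$

*Proof.* Given a rectangle $J\times K$, put $g_j=1$ on $J$ and $g_j=0$ elsewhere. Put $x_k=e$ on $K$ and $x_k=1$ elsewhere. This factor equals $e$ on the rectangle and $1$ outside it. So the rank is at most $r(Z)$.

Conversely, let $B_Z=\Gamma\Box X$, and put

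$$R_i=\{j:\gamma_{ji}>e\}\times\{k:x_{ik}=e\}.$$

On $R_i$ the $i$-th factor is below $1$, so $R_i\subseteq Z$. If $(j,k)\in Z$ has witness $i$, then $(\gamma_{ji}\to x_{ik})=e<1$. This gives $x_{ik}<\gamma_{ji}$ and $x_{ik}\le e$, and (2) excludes $x_{ik}<e$. Hence $(j,k)\in R_i$. The $R_i$ cover $Z$, so the rank is at least $r(Z)$.

Let $n\ge f(Z)$. Write $Z$ as a union of $n$ relations $Z_i$ of the form (3), with maps $\rho_i,\kappa_i$. Take $y_0,\dots,y_m$ from Definition 2, and put $\gamma_{ji}=y_{\rho_i(j)}$ and $x_{ik}=y_{\kappa_i(k)}$. The $i$-th factor is within $\varepsilon$ of $e$ on $Z_i$ and equals $1$ elsewhere. Thus $\nabla_n(B_Z)\le\varepsilon$ for every $\varepsilon>0$.

Finally, the constant matrix $(1+e)/2$ has error $(1-e)/2$. If some $C\in\mathcal M_n$ has smaller error, then $Z=\{(j,k):c_{jk}<(1+e)/2\}$. Lemma 2 then gives $f(Z)\le n$. ∎

**Corollary 1.** *If $T$ is not nilpotent, then for every $N$ some $N\times N$ matrix has border rank $1$ and rank $N$.*

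*Proof.* The staircase $Z=\{(j,k):k\le j\}$ is a Ferrers relation. No rectangle contained in it has two diagonal cells, so $r(Z)=N$. ∎

### 3.3 Complexity of the Chebyshev distance of order $n$

The case of a single column is tractable.

**Proposition 1.** *For the Gödel, Goguen and Łukasiewicz implications, $\nabla_1(B)$ can be computed within $2^{-t}$ in time polynomial in $t$ and in the size of the rational matrix $B$.*

*Proof.* By bisection, it suffices to decide, for a rational $\delta$, whether some matrix $[g_j\to x_k]$ has error at most $\delta$. Put $\ell_{jk}=\max(\beta_{jk}-\delta,0)$ and $u_{jk}=\beta_{jk}+\delta$. The conditions are

$$T(g_j,\ell_{jk})\le x_k\ \text{ for all cells},\qquad(g_j\to x_k)\le u_{jk}\ \text{ whenever }u_{jk}<1.$$

For the Łukasiewicz implication, these are linear inequalities.

For the Goguen implication, the first condition reads $\ell_{jk}g_j\le x_k$, and the second reads $x_k\le u_{jk}g_j$ and $g_j>0$. By homogeneity, we may drop the upper bound $1$ on the variables and replace $g_j>0$ by $g_j\ge1$. This is again a linear program.

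For the Gödel implication, the first condition reads $\min(g_j,\ell_{jk})\le x_k$, and the second reads $x_k<g_j$ and $x_k\le u_{jk}$. Let $\Lambda$ consist of $0$, $1$, the constants in these conditions, and $m+p$ further points in each gap between them. Any solution can be moved into $\Lambda$ without changing a comparison.

Start with all variables at $0$. If $\min(g_j,\ell_{jk})\le x_k$ fails, raise $x_k$ by one step in $\Lambda$. If a required inequality $x_k<g_j$ fails, raise $g_j$ by one step. The current vector stays below every solution in $\Lambda$. We may therefore reject as soon as some $x_k$ exceeds $u_{jk}$, or a variable would have to exceed $1$. Otherwise we reach a solution within $(m+p)|\Lambda|$ steps. ∎

**Theorem 2.** *For every continuous t-norm $T$, there is a constant $\delta_T<1/2$ with the following property. For each fixed $n\ge2$, it is NP-hard to distinguish $\nabla_n(B)\le\delta_T$ from $\nabla_n(B)=1/2$, even when $B$ has entries in $\{0,\frac23,1\}$.*

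*Proof.* Let $H$ be a hypergraph with edges of size $2$ or $3$. Build a digraph $D$ as follows.

- Each point $v$ of $H$ is a vertex.
- Each edge $E$ gives a directed cycle on new vertices $(E,v)$, $v\in E$. The vertices $(E,v)$ and $v$ are joined by arcs in both directions.
- There are $n-2$ extra vertices, each joined in both directions to every other vertex.

Index the rows and columns of $B$ by the vertices of $D$. Put $\beta_{jj}=0$, put $\beta_{jk}=1$ if $(j,k)$ is an arc, and put $\beta_{jk}=\frac23$ otherwise.

*Suppose that $H$ is 2-colourable.* Give $(E,v)$ the colour opposite to that of $v$, and give each extra vertex its own new colour. Monochromatic arcs occur only in the cycles of length $3$, one in each. They are therefore vertex-disjoint. Let $h(j)=1$ if $j$ is the head of such an arc, and $h(j)=0$ otherwise. With the numbers of Lemma 3 for $q=2$, put

$$(\gamma_{ji},x_{ij})=\begin{cases}(g_{h(j)+1},\,z_{h(j)})&\text{if }j\text{ has colour }i,\\(g_0,\,z_2)&\text{otherwise.}\end{cases}$$

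Let $C=\Gamma\Box X$. The factor indexed by the colour of $j$ gives $c_{jj}<\frac12$. On an arc $(j,k)$, every factor has the form $g_a\to z_b$ with $a=0$, or $b=2$, or $a=b=1$. Hence $c_{jk}>\frac12$. All entries of $C$ exceed $\frac14$.

Thus every cell has error below $\frac12$. The entries of $C$ lie among nine numbers that depend only on $T$, so the error is at most a constant $\delta_T<\frac12$.

*Suppose that some $\Gamma\Box X\in\mathcal M_n$ has error below $\frac12$.* Colour each vertex $j$ by a witness of $(j,j)$. If an arc $(j,k)$ has both ends of colour $i$, then

$$(\gamma_{ji}\to x_{ij})<\tfrac12<(\gamma_{ji}\to x_{ik}),$$

so $x_{ij}<x_{ik}$. Hence no directed cycle is monochromatic. The extra vertices use $n-2$ colours that occur nowhere else, which leaves two colours. Each $(E,v)$ then has the colour opposite to that of $v$, so no edge of $H$ is monochromatic.

Therefore $\nabla_n(B)=\frac12$ whenever $H$ is not 2-colourable. ∎

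With three columns, the discontinuity of the implicator widens the gap. In the next statement, the matrix $B_Z$ is given by the set $Z$.

**Theorem 3.** *Let $T$ have a jump level $e$, and fix $n\ge3$. It is NP-hard to distinguish $\nabla_n(B_Z)=0$ from $\nabla_n(B_Z)=(1-e)/2$, and it is coNP-hard to decide whether $\nabla_n(B_Z)$ is attained.*

*In particular, for the Gödel and Goguen implications, it is NP-hard to distinguish $\nabla_n(B)=0$ from $\nabla_n(B)=1/2$ on matrices with entries in $\{0,1\}$.*

*Proof.* Given a poset $P$, take $Z$ as in Lemma 1. By Theorem 1, the distance is $0$ if $P$ has dimension at most $n$, and $(1-e)/2$ otherwise. The first claim follows from [19].

We may assume that $|P|>2^n$. The rows of $Z$ are distinct, whereas a union of $n$ rectangles has at most $2^n$ distinct rows. Hence $r(Z)>n$, and the distance is not attained in the first case. In the second case, a constant matrix attains it.

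For the Gödel and Goguen implications, Lemma 4 allows $e=0$. ∎

The condition $\nabla_n(B)=0$ does not depend on the norm. So, under the hypotheses of Theorem 3 and unless P = NP, no polynomial-time algorithm approximates the distance to $\mathcal M_n$ within any finite factor, in any norm.

The gap between $0$ and $1/2$ does need three columns.

**Proposition 2.** *For every continuous t-norm, the cases $\nabla_2(B)=0$ and $\nabla_2(B)=1/2$ can be distinguished in polynomial time for rational $B$.*

*Proof.* Let $Z=\{(j,k):\beta_{jk}\le\frac12\}$, and test whether $f(Z)\le2$ using [14].

Choose $\theta>\frac12$ below all the entries outside $Z$. If $\nabla_2(B)=0$, then $Z=\{(j,k):c_{jk}<\theta\}$ for some $C\in\mathcal M_2$. Lemma 2 gives $f(Z)\le2$.

If $f(Z)\le2$, then (3) and Lemma 3 give a matrix of $\mathcal M_2$ with entries in $(\frac14,\frac12)$ on $Z$ and in $(\frac12,1]$ elsewhere. Hence $\nabla_2(B)<\frac12$. ∎

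## 4 Systems based on the Gödel implication and on non-Archimedean t-norms

In this section, non-attainment survives small perturbations of the data. We prove this first for the Gödel implication and all orders below $N$ at once (Theorem 4). We then prove it for each order and every non-Archimedean t-norm (Theorem 5).

### 4.1 The Gödel implication

A distance that is attained can take only a few values.

**Lemma 5.** *For the Gödel implication, if $\delta=\nabla_n(B)$ is positive and attained, then $\delta=1-\beta_{jk}$ or $\delta=(\beta_{jk}-\beta_{j'k})/2$ for some $j,j',k$.*

*Proof.* Suppose that $\delta$ has neither form, and let $C=\Gamma\Box X$ have error $\delta$. Call $i$ *active* at $(j,k)$ if $x_{ik}<\gamma_{ji}$. Then $c_{jk}$ is the least $x_{ik}$ with $i$ active, or $1$ if no index is active.

Lower each positive $\gamma_{ji}$ slightly, so that the active indices are unchanged and no positive $\gamma_{ji}$ equals any $x_{ik}$. This does not change $C$. Sufficiently small changes of $X$ now preserve the active indices as well.

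If $x_{ik}=\beta_{jk}-\delta$ for some $j$, raise $x_{ik}$ slightly. If $x_{ik}=\beta_{j'k}+\delta$ for some $j'$, lower it slightly. By assumption these two cases exclude each other. Since $\delta>0$, the changes can be made within $[0,1]$.

Consider a cell with an active index. Every active $x_{ik}$ was at least $\beta_{jk}-\delta$ and is now strictly larger. One of them was at most $\beta_{jk}+\delta$ and is now strictly smaller. So the error at this cell is below $\delta$. At a cell with no active index, the error is $1-\beta_{jk}\le\delta$, and equality is excluded. This contradicts the definition of $\delta$. ∎

**Theorem 4.** *For the Gödel implication and every $N\ge2$, there is a non-empty open set of $N\times N$ matrices $B$ for which none of $\nabla_1(B),\dots,\nabla_{N-1}(B)$ is attained.*

The range of orders is the largest possible, since $\mathcal M_N$ contains every $N\times N$ matrix.

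*Proof.* Put $s=1/(4N)$. Consider the matrices satisfying

$$|\beta_{jk}-(N+1-k)s|<s/8\ \text{ for }k\le j,\qquad\beta_{jk}>1-s/8\ \text{ for }k>j.$$

Fix such a matrix $B$, and let $n<N$. The staircase matrix of Corollary 1 with $e=(1+s)/8$ has border rank $1$ and lies at distance less than $\frac18$ from $B$. Hence $\nabla_n(B)<\frac18$.

Let $C\in\mathcal M_n$ have error $\delta<\frac18$. Its diagonal entries are below $\frac12$, and its entries above the diagonal exceed $\frac12$. Two diagonal cells $(k,k)$ and $(k',k')$, with $k<k'$, share a witness. Write the corresponding factor as $[g_j\to x_k]$.

Then $x_k=c_{kk}<g_k$ and $x_{k'}=c_{k'k'}<\frac12$. Since $(g_k\to x_{k'})>\frac12$, we have $g_k\le x_{k'}$. Therefore

$$\beta_{kk}-\delta\le x_k<g_k\le x_{k'}\le\beta_{k'k'}+\delta.$$

As $\beta_{kk}-\beta_{k'k'}>3s/4$, it follows that $\delta>3s/8$. Thus $3s/8\le\nabla_n(B)<\frac18$.

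Each number listed in Lemma 5 is either below $s/8$ or above $\frac14$. So $\nabla_n(B)$ is not attained. ∎

**Example 1.** Let $B=\begin{bmatrix}0.3&1\\0.3&0.1\end{bmatrix}$. For small $\varepsilon>0$, the vectors $g=(0.2,1)$ and $x=(0.2-\varepsilon,0.2)$ give error $0.1+\varepsilon$. An error of at most $0.1$ would require $0.2\le x_1<g_1\le x_2\le0.2$. Hence $\nabla_1(B)=0.1$ is not attained.

### 4.2 Non-Archimedean t-norms

**Notation 3.** Let $e\in(0,1)$ be idempotent. Fix $s>0$ with $5s\le e\le1-10s$, and put

$$A^\circ=\begin{bmatrix}e+2s&1\\e-3s&e-4s\end{bmatrix},\qquad C(y,z)=\begin{bmatrix}y\to z&1\\z&y\end{bmatrix}\quad(0\le z<y<e).$$

The matrix $C(y,z)$ belongs to $\mathcal M_1$: take $g=(y,1)$ and $x=(z,y)$. By (2), its top left entry lies in $[z,e)$.

**Lemma 6.** *Let $A=[\alpha_{jk}]$ satisfy $\|A-A^\circ\|<s/4$. Then $\nabla_1(A)<7s/2$. Moreover, if $C\in\mathcal M_1$ has error $\delta=\|A-C\|\le7s/2$, then $\delta>7s/4$, and some matrix of $\mathcal M_1$ has error below $\delta$.*

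*Proof.* For $y=e-s$ and $z$ close to $y$, the matrix $C(y,z)$ has error below $13s/4$. This proves the first claim.

Write $C=[g_j\to x_k]$, and put $y_0=\alpha_{22}+\delta$. Then $x_2\le c_{22}\le y_0<e$. Since $c_{12}>1-4s>e$, (2) gives $g_1\le x_2$. Since $c_{11}<e+6s<1$, we have $x_1<g_1$. Thus

$$x_1<g_1\le y_0<e.$$

By (2), $c_{11}<e$, and hence $\delta>\alpha_{11}-e>7s/4$.

Next, $T(g_1,c_{11})\le x_1<g_1$, so (1) gives $T(y_0,c_{11})<y_0$. By continuity, $T(y_0,t)<y_0$ for some $t>c_{11}$. Also $\alpha_{22}<\alpha_{21}<\alpha_{22}+3s/2<y_0$. We can therefore choose $y,z$ with

$$\max\big(T(y_0,t),\alpha_{21}\big)<z<y<y_0.$$

The four entries of $C(y,z)$ satisfy

$$\alpha_{11}-\delta\le c_{11}<t\le(y\to z)<e<\alpha_{11},\qquad 0\le1-\alpha_{12}<s/4<\delta,$$

$$0<z-\alpha_{21}<\delta,\qquad0<y-\alpha_{22}<\delta.$$

So its error is below $\delta$. ∎

**Theorem 5.** *If $T$ is non-Archimedean, then for every $n\ge1$ the distance $\nabla_n$ is unattained on a non-empty open set of $2n\times2n$ matrices.*

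*Proof.* Let $B^\circ$ have $n$ diagonal blocks equal to $A^\circ$, and all its other entries equal to $1$. Let $\|B-B^\circ\|<s/4$.

A factor on one block extends to the whole array by setting $g_j=0$ and $x_k=1$ outside the block. The extended factor equals $1$ off the block, and the entries of $B$ outside all blocks are within $s/4$ of $1$. Using one factor per block, Lemma 6 gives $\nabla_n(B)<7s/2$.

Let $C\in\mathcal M_n$ have error $\delta\le7s/2$. We show that $C$ can be improved. Call a cell *low* if its entry in $B^\circ$ is not $1$. The entries of $C$ are below $e+6s$ on the low cells, and above $1-4s\ge e+6s$ elsewhere. By Lemma 2, no index is a witness of low cells in two different blocks. There are $n$ blocks and $n$ indices, so the three low cells of each block have a common witness.

Restrict that factor to its block. It agrees with $C$ on the low cells, and on the fourth cell it lies between the entry of $C$ and $1$. Its error $\delta'$ on the block is therefore at most $\max(\delta,s/4)$. Lemma 6 gives $\delta'>7s/4$, so $\delta\ge\delta'>s/4$. It also gives a factor on the block with error below $\delta'$.

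Extending these $n$ improved factors yields a matrix of $\mathcal M_n$ with error below $\delta$. ∎

## 5 Systems based on the Goguen implication and on strict t-norms

For the Goguen implication, each distance $\nabla(\Gamma,\beta^k)$ is a minimum [1]. Corollary 1 shows that the infimum over $\Gamma$ need not be. We prove that this can happen only at distance zero.

**Theorem 6.** *If $T$ is strict and $\nabla_n(B)>0$, then $\nabla_n(B)$ is attained.*

*Proof.* Put $\delta=\nabla_n(B)$, and take products $\Gamma^{(t)}\Box X^{(t)}$ whose errors $\delta_t$ tend to $\delta$. Replacing all zero entries of $\Gamma^{(t)}$ and $X^{(t)}$ by one sufficiently small positive number changes the product as little as we wish. So we may assume that all entries are positive. Passing to a subsequence, we may also assume that each cell has a witness $w(j,k)$ that does not depend on $t$.

For $d$ near $\delta$, consider the following linear system $S(d)$ in real unknowns $u_{ji},v_{ik}$:

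$$v_{ik}-u_{ji}\ge\log\varphi(\beta_{jk}-d)\quad\text{for all }i\text{, whenever }\beta_{jk}>\delta,$$

$$v_{ik}-u_{ji}\le\log\varphi(\beta_{jk}+d)\quad\text{for }i=w(j,k)\text{, whenever }\beta_{jk}+\delta<1.$$

For large $t$, the numbers $u_{ji}=\log\varphi(\gamma^{(t)}_{ji})$ and $v_{ik}=\log\varphi(x^{(t)}_{ik})$ solve $S(\delta_t)$. Because $\delta>0$, the right-hand sides converge to finite limits. The right-hand sides for which a fixed system of linear inequalities is solvable form a polyhedral cone, which is closed. Hence $S(\delta)$ has a solution.

Subtract a common constant so that all its coordinates are negative. Put $\gamma_{ji}=\varphi^{-1}(\exp u_{ji})$ and $x_{ik}=\varphi^{-1}(\exp v_{ik})$. The first family of inequalities gives $(\Gamma\Box X)_{jk}\ge\beta_{jk}-\delta$, and the second gives $(\Gamma\Box X)_{jk}\le\beta_{jk}+\delta$. For cells omitted from either family, the corresponding bound is automatic. ∎

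**Example 2.** For the Goguen implication and $0<\varepsilon<1$,

$$\begin{bmatrix}\varepsilon^2\\\varepsilon\\1\end{bmatrix}\Box\begin{bmatrix}\varepsilon^3&\varepsilon^2&\varepsilon\end{bmatrix}=\begin{bmatrix}\varepsilon&1&1\\\varepsilon^2&\varepsilon&1\\\varepsilon^3&\varepsilon^2&\varepsilon\end{bmatrix}.$$

As $\varepsilon$ tends to $0$, this product tends to

$$B=\begin{bmatrix}0&1&1\\0&0&1\\0&0&0\end{bmatrix},$$

which has rank $3$ by Theorem 1. Both $\nabla_1(B)$ and $\nabla_2(B)$ are zero and unattained.

**Corollary 2.** *If $T$ is strict, then $\nabla_n(B)$ is unattained exactly when $B$ has border rank at most $n$ and rank greater than $n$. The set of such matrices has empty interior.*

*Proof.* The first claim follows from Theorem 6. Each such matrix is a limit of matrices of $\mathcal M_n$, for which the distance is attained. ∎

## 6 Systems based on the Łukasiewicz implication and on nilpotent t-norms

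For nilpotent t-norms, the attainment result of [1] extends without restriction. Theorem 2 still applies, but Theorem 3 has no analogue unless P = NP.

**Theorem 7.** *Let $T$ be nilpotent.*

1. *The distance $\nabla_n(B)$ is always attained, and rank equals border rank.*
2. *For fixed $n$ and $\varepsilon>0$, the cases $\nabla_n(B)=0$ and $\nabla_n(B)\ge\varepsilon$ can be distinguished in polynomial time for rational $B$.*

*Proof.* The implicator is continuous on $[0,1]^2$, so $\mathcal M_n$ is compact. This proves the first statement.

Fix a rational $\eta$ with $0<7\eta<\varepsilon$. By uniform continuity, there is a finite grid $Q\subset[0,1]$ such that rounding both arguments to $Q$ changes the implicator by at most $\eta$. For $g,x\in Q^n$, fix a rational $\pi(g,x)$ within $\eta$ of $\min_i(g_i\to x_i)$. This finite table is part of the algorithm.

Choose greedily a maximal set $R$ of rows of $B$ whose pairwise distances exceed $4\eta$. Reject if $|R|>|Q|^n$. Otherwise, accept exactly when there are vectors $g^j,x^k\in Q^n$ such that

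$$|\beta_{jk}-\pi(g^j,x^k)|\le2\eta\quad\text{for all }j\in R\text{ and all }k.\tag{4}$$

The number of choices for $(g^j)_{j\in R}$ is bounded by a constant, and for each choice the columns can be tested separately. So the algorithm runs in polynomial time.

If $\nabla_n(B)=0$, then $B=\Gamma\Box X$ for some $\Gamma,X$. Rounding them gives (4) for all rows. Rows with the same vector $g^j$ are within $4\eta$ of each other, so $|R|\le|Q|^n$. Thus the algorithm accepts.

Conversely, suppose that it accepts. Give each row outside $R$ the vector of a row of $R$ within distance $4\eta$. The resulting product has error at most $4\eta+2\eta+\eta<\varepsilon$. ∎

**Example 3.** Take the matrix $B$ of Example 2 with the Łukasiewicz implication. An error $\delta<1$ requires $g_k-x_k\ge1-\delta$ for $k=1,2,3$, and $x_{k+1}-g_k\ge-\delta$ for $k=1,2$. Adding these gives $1\ge g_3-x_1\ge3-5\delta$, so $\delta\ge0.4$. The vectors $g=(0.6,0.8,1)$ and $x=(0,0.2,0.4)$ attain $\nabla_1(B)=0.4$.

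We can now state the classification.

**Theorem 8.** *Let $T$ be a continuous t-norm and let $n\ge1$. Let $\mathcal U$ be the set of $2n\times2n$ matrices for which $\nabla_n$ is not attained. Then:*

1. *$\mathcal U$ is empty if and only if $T$ is nilpotent;*
2. *$\mathcal U$ is non-empty with empty interior if and only if $T$ is strict;*
3. *$\mathcal U$ has non-empty interior if and only if $T$ is non-Archimedean.*

*Proof.* The nilpotent case is Theorem 7. The strict case follows from Corollary 2 and from Corollary 1 with $N=2n$. The non-Archimedean case is Theorem 5. The three classes are exhaustive and the three conclusions exclude each other, which gives the converses. ∎

## 7 Conclusion

When the common matrix of several min-→ systems must be chosen, the attainment results of [1] extend in full to exactly the nilpotent t-norms among the continuous ones. For every other continuous t-norm, the gap between rank and border rank is as large as the size of a square matrix permits. Unless P = NP, efficient computation of the distance for the three implications of [1] stops at one column. For the Gödel and Goguen implications, three columns already rule out every finite approximation factor.

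Two questions remain open. For these two implications, we do not know whether $\nabla_2$ can be approximated within a constant factor in polynomial time. Our classification also uses the continuity of $T$, notably through (1), and we have not treated t-norms that are only left-continuous.

The results bear on the use of min-→ decompositions in factor analysis [6]. Outside the nilpotent case, the number of factors in an exact decomposition can greatly exceed the number needed for arbitrarily accurate approximation. A fitting procedure should therefore aim at a prescribed tolerance, since an optimal fit may not exist.

## References

[1] I. Baaj. Handling the inconsistency of systems of min→ fuzzy relational equations. arXiv:2308.12385, 2023.

[2] I. Baaj. Max-min learning of approximate weight matrices from fuzzy data. arXiv:2301.06141, 2023.

[3] I. Baaj. Chebyshev distances associated to the second members of systems of max-product/Lukasiewicz fuzzy relational equations. arXiv:2302.08554, 2023.

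[4] I. Baaj. Approximate matrices of systems of max-min fuzzy relational equations. arXiv:2504.16042, 2025.

[5] I. Baaj. Computing approximate solutions of inconsistent max-min fuzzy relational equations by mixed-integer programming. arXiv:2612.31401, 2026.

[6] R. Belohlavek. Optimal triangular decompositions of matrices with entries from residuated lattices. *International Journal of Approximate Reasoning* 50, 2009.

[7] D. Bokal, G. Fijavž, M. Juvan, P. M. Kayll and B. Mohar. The circular chromatic number of a digraph. *Journal of Graph Theory* 46, 2004.

[8] R. A. Cuninghame-Green and K. Cechlárová. Residuation in fuzzy algebra and some applications. *Fuzzy Sets and Systems* 71, 1995.

[9] V. de Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM Journal on Matrix Analysis and Applications* 30, 2008.

[10] J.-P. Doignon, A. Ducamp and J.-C. Falmagne. On realizable biorders and the biorder dimension of a relation. *Journal of Mathematical Psychology* 28, 1984.

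[11] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[12] N. Gillis and Y. Shitov. Low-rank matrix approximation in the infinity norm. *Linear Algebra and its Applications* 581, 2019.

[13] E. P. Klement, R. Mesiar and E. Pap. *Triangular Norms*. Kluwer, 2000.

[14] T.-H. Ma and J. P. Spinrad. On the 2-chain subgraph cover and related problems. *Journal of Algorithms* 17, 1994.

[15] M. Miyakoshi and M. Shimbo. Solutions of composite fuzzy relational equations with triangular norms. *Fuzzy Sets and Systems* 16, 1985.

[16] I. Perfilieva and L. Nosková. System of fuzzy relation equations with inf-→ composition: complete set of solutions. *Fuzzy Sets and Systems* 159, 2008.

[17] E. Sanchez. Resolution of composite fuzzy relation equations. *Information and Control* 30, 1976.

[18] Y. Shitov. The complexity of tropical matrix factorization. *Advances in Mathematics* 254, 2014.

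[19] M. Yannakakis. The complexity of the partial order dimension problem. *SIAM Journal on Algebraic and Discrete Methods* 3, 1982.
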